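# A Short Proof of the Regret Bound for Online Clustering of Misspecified Users

Claude

*Autonomous unpublished manuscript*

***Abstract*—Dai, Wang, Xie, Liu, and Lui bound the regret of two conversational clustering algorithms, RCLUMB and RSCLUMB, by $O(\epsilon_*T\sqrt{md\log T}+d\sqrt{mT}\log T)$. Their argument maintains a "good partition" of the users and controls misclustering through a dedicated lemma. We give a short proof, for both algorithms, that needs neither step. One Cauchy–Schwarz inequality controls the misspecification of items, the misspecification of key-terms, and the effect of pooling dissimilar users. The pools have to be identified only while noise dominates misspecification. Afterwards it suffices that they have small spread. This is immediate for the graph-based algorithm, and for the set-based one it follows from a contraction of the within-cluster sum of squares.**

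***Index Terms*—Clustering of bandits, misspecified model, conversational recommendation, regret analysis.**

## I. Introduction

A recommender that serves many users can learn faster by pooling the feedback of users with similar tastes. Dai et al. [1] study this problem when the $m$ user clusters are unknown and the feedback on items and key-terms may deviate by $\epsilon_*$ from a $d$-dimensional linear model. Their main result [1, Theorem V.1] is that RCLUMB and RSCLUMB both have expected regret

$$R(T)=O\big(\epsilon_*T\sqrt{md\log T}+d\sqrt{mT}\log T\big).\tag{1}$$

The proof outlined in [1], and in its conference predecessor [2], first shows that every pool eventually contains the served user's whole cluster and only nearby users. A separate key lemma then bounds the damage done by those nearby users.

This article proves (1) without using any lemma of [1] or [2]. We keep the standard frame of concentration, optimism, and the elliptical potential, and simplify what lies inside it in three ways.

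*One Inequality for All Biases:* A sample from another user is a sample from the served user with a larger misspecification. The inequality already needed for the confidence radius therefore bounds the misclustering error too, in one line. Key-terms are further samples and need no analysis of their own.

*A Weaker Goal for Clustering:* Once misspecification dominates a single user's noise, the bound no longer needs any gain from pooling. From then on we need not know which users a pool contains, only their mean-square distance from the served user.

*One Argument for Both Algorithms:* Edge deletion, splitting, and merging are instances of one test, of which we use two properties. Given these, the analysis of the graph takes one paragraph.

## II. Related Work

*Clustering of Bandits:* The graph-based method, and the use of item regularity to make Gram matrices grow, are due to Gentile et al. [3]. The set-based method is due to S. Li et al. [4]. The closest work is [1], [2], from which we take the algorithms and the quantities $\tilde\lambda_x$, $\gamma_1$, and $\tilde u$. Z. Li et al. [5] weaken the assumptions for exactly linear rewards by changing the algorithm or the context model. Ghosh et al. [6] treat inseparable clusters as a perturbed linear model, for a different algorithm. Our view of misclustering is in the same spirit.

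*Misspecified Linear Bandits:* The enlarged confidence radius and its Cauchy–Schwarz bound come from Lattimore et al. [7, Appendix E]; see also the projection bound of Zanette et al. [8].

*Analytical Tools:* We quote three standard facts from [9], [10]. The identity for the cost of a merge is the one behind Ward's method [11], and charging a merge to the smaller set is the classical union-by-size argument. We are not aware of an earlier use of this potential to analyze set-based bandit clustering.

## III. System Model and Problem Formulation

### A. Users and Rewards

There are $u$ users, partitioned into ground-truth clusters $V_1,\dots,V_m$. User $i$ lies in $V_{j(i)}$ and has a preference vector $\theta_i\in\mathbb R^d$ with $\|\theta_i\|\le1$, shared by its cluster. We write $\epsilon=\epsilon_*$.

In round $t$, user $i_t$ arrives with a set $\mathcal A_t$ of at most $C$ arms, whose feature vectors lie in the unit ball. The agent recommends one of them, $x_t$. Rewards lie in $[0,1]$, and the mean reward of an arm $x$ is within $\epsilon$ of $x^\top\theta_{i_t}$. The regret of a round is the largest mean minus the chosen mean, and $R(T)$ is the expected total over $T$ rounds. We assume $T\ge\max\{d,3\}$, since otherwise (1) is trivial.

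### B. Key-Term Feedback

The analysis in [1] takes the conversation rate to be below one. Accordingly, we allow at most one key-term query per round, and $b(T)\le T$ bounds their total number. Key-term vectors lie in the unit ball and may be selected by any rule, including both rules of [1].

Recommendations and queries both produce *samples*. Sample $k$ has a user $i(k)$, a vector $v_k$, and a response

$$r_k=v_k^\top\theta_{i(k)}+\epsilon_k+\eta_k,\qquad|\epsilon_k|\le\epsilon,$$

where $\eta_k$ is 1-sub-Gaussian given the past, $i(k)$, and $v_k$.

## IV. Algorithm Design

We recall the algorithms of [1] in a common notation. "Time $t$" means after round $t$, and time indices are usually suppressed. For a nonempty set $V$ of users, let $D_V$ be their samples and $T_V$ their number of visits, so that $|D_V|\le2T_V$. Put

$$M_V=\lambda I+\sum_{k\in D_V}v_kv_k^\top,\qquad\hat\theta_V=M_V^{-1}\sum_{k\in D_V}r_kv_k,$$

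where $\lambda>0$ is fixed. A subscript $i$ stands for $\{i\}$, and $\|x\|_M^2=x^\top Mx$.

Each user $i$ has a *pool* $P_i\ni i$. If $i$ arrives next, the agent takes $V=P_i$ and maximizes $\min\{1,x^\top\hat\theta_V+w_V(x)\}$ over the arms, where

$$w_V(x)=\beta\|x\|_{M_V^{-1}}+\epsilon\sum_{k\in D_V}|x^\top M_V^{-1}v_k|,\qquad\beta=\sqrt\lambda+\sqrt{2\log T+d\log\Big(1+\frac{T+b(T)}{\lambda d}\Big)}.$$

Since $\sum_k(x^\top M_V^{-1}v_k)^2\le\|x\|^2_{M_V^{-1}}$, Cauchy–Schwarz gives, for any reals $\xi_k$,

$$\sum_{k\in D_V}|\xi_k|\,|x^\top M_V^{-1}v_k|\le\Big(\sum_{k\in D_V}\xi_k^2\Big)^{1/2}\|x\|_{M_V^{-1}}.\tag{2}$$

In particular,

$$w_V(x)\le\big(\beta+\epsilon\sqrt{|D_V|}\big)\|x\|_{M_V^{-1}}.\tag{3}$$

After a round's samples are recorded, the pools are updated by *tests*. Let $\tilde\theta_A$ be the average of the current estimates $\hat\theta_i$ over $i\in A$. A test of $A$ against $B$ compares $\|\tilde\theta_A-\tilde\theta_B\|$ with

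$$H=\alpha_1\big(f(T_A)+f(T_B)\big)+\alpha_2\epsilon,\qquad f(n)=\sqrt{\frac{1+\log(1+b_i(n)+n)}{1+b_i(n)+n}},$$

where the conversation function satisfies $0\le b_i(n)\le n$.

### A. Graph-Based RCLUMB

The users initially form a complete graph, and $P_i$ consists of $i$ and its neighbors. The served user is tested against each neighbor. The test is *passed* if the distance is below $H$; otherwise the edge is deleted.

### B. Set-Based RSCLUMB

The pools form a partition, initially with one part. For $p=1,3,7,\dots$, rounds $p,\dots,2p$ form a *phase*, at whose start every user is unchecked.

When an unchecked user $i$ is served, $\{i\}$ is tested against $P_i$. The test is *passed* if the distance is at most $H$; otherwise $i$ is split off as a singleton. User $i$ then becomes checked. Finally, pools whose members are all checked are tested in pairs. Such a test is *passed*, and the two pools are merged, if the distance is below $H/2$.

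## V. Theoretical Analysis

The assumptions are those of [1].

*Assumption V.1 (Gap):* Preference vectors of different clusters are at distance at least $\gamma>0$.

*Assumption V.2 (Arrivals):* Each $i_t$ is uniform and independent of the past.

*Assumption V.3 (Item regularity):* The arms of round $t$ are drawn independently of one another, of $i_t$, and of the past, from a fixed distribution with $\lambda_{\min}(\mathbb E\,xx^\top)=\lambda_x>0$. For every unit vector $y$ and every $z>0$, the variable $(y^\top x)^2$ falls $z$ or more below its mean with probability at most $e^{-z^2/(2\sigma^2)}$.

We abbreviate

$$\kappa=\tilde\lambda_x=\int_0^{\lambda_x}\big(1-e^{-(\lambda_x-z)^2/(2\sigma^2)}\big)^C\,dz\in(0,1].$$

The theorem in [1] does not specify the inputs $\alpha_1,\alpha_2$. With

$$L=\log(dT),\qquad n_0=\lceil54(L+\lambda)/\kappa\rceil,\qquad a=(\beta+2\epsilon\sqrt{n_0})\sqrt{n_0/\lambda},$$

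we take $\alpha_2=12/\sqrt\kappa$, and $\alpha_1=7a$ for RCLUMB or $\alpha_1=7a\sqrt u$ for RSCLUMB. As in [4], this tuning uses the regularity constant but neither $m$ nor $\gamma$. Remark 3 in the Appendix covers arbitrary fixed inputs. Note that $a\ge2\beta/\sqrt\kappa$ and $a\ge\sqrt{n_0}$.

*Definition V.1 (Balls and spread):* Let $\zeta=36\epsilon/\sqrt\kappa$. The *ball* of user $i$ is $B_i=\{\ell:\|\theta_\ell-\theta_i\|\le\zeta\}$, so there are at most $m$ distinct balls. Let $\tilde u$ count the users with $B_i\ne V_{j(i)}$. Let $\gamma_1\ge\gamma$ be the least distance $\|\theta_\ell-\theta_i\|$ exceeding $\zeta$, or $\infty$ if there is none. The *spread* of $V$ around $i$ is

$$h(i,V)=\Big(\frac1{|V|}\sum_{\ell\in V}\|\theta_\ell-\theta_i\|^2\Big)^{1/2}.$$

*Definition V.2 (Early and late times):* Let $t_0=un_0$ and $n_t=\max\{t/u,n_0\}$. Time $t$ is *early* if $2a/\sqrt{n_t}\ge\zeta$, and *late* otherwise.

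We use three published facts.

- **(F1)** [10, Theorem 3.1] If $X_1,\dots,X_t$ are adapted $d\times d$ matrices with $0\preceq X_s\preceq I$ and $\mathbb E[X_s\mid\text{past}]\succeq qI$, then $\Pr[\lambda_{\min}(\sum_sX_s)\le qt/2]\le de^{-qt/8}$.
- **(F2)** [9, Theorem 1 and Lemma 10] Let $y_k$ be predictable vectors in the unit ball, at most $N$ of them nonzero, and let $Q_n=\lambda I+\sum_{k\le n}y_ky_k^\top$. If the $\eta_k$ are conditionally 1-sub-Gaussian, then with probability at least $1-\delta$, for all $n$, $\|\sum_{k\le n}\eta_ky_k\|^2_{Q_n^{-1}}\le2\log\frac1\delta+d\log(1+\frac N{\lambda d})$.
- **(F3)** [9, Lemma 11] In the same notation, $\sum_k\min\{1,\|y_k\|^2_{Q_{k-1}^{-1}}\}\le2d\log(1+\frac N{\lambda d})$.

The following three lemmas are proved in the Appendix. Only the first involves probability. Write $S_V=\sum_{k\in D_V}\eta_kv_k$.

*Lemma V.1 (Concentration):* For $t\le T$, let $\mathcal E_t$ be the event that the following hold at every time $s\le t$.

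(a) If $s\ge t_0$, then $|T_i-n_s|<n_s/3$ and $M_i-\lambda I\succeq\frac12\kappa n_sI$ for every $i$.

(b) $\|S_V\|_{M_V^{-1}}\le\beta-\sqrt\lambda$ whenever $V$ is a singleton or a ball.

Then $\Pr[\mathcal E_t]\ge1-5u/T$.

*Lemma V.2 (Estimation from any pool):* Let $t\ge t_0$ and $e_t=(2\beta/\sqrt{n_t}+3\epsilon)/\sqrt\kappa$. On $\mathcal E_t$, at time $t$, for every set $V$, every $i\in V$, and every $\|x\|\le1$, we have $w_V(x)\le e_t$ and

$$|x^\top(\hat\theta_V-\theta_i)|\le\frac{3h(i,V)}{\sqrt\kappa}+\begin{cases}w_V(x)&\text{if }V=B_i,\\ e_t&\text{for any }V.\end{cases}$$

Let $(K,\omega)=(1,\tilde u/u)$ for RCLUMB and $(K,\omega)=\big(u\log_2(4u),\sqrt{\log_2(4u)}\big)$ for RSCLUMB. Put

$$T_0=2t_0+\big\lceil3600\,Ku\alpha_1^2L/\gamma_1^2\big\rceil.$$

*Lemma V.3 (The pools):* Let $t\ge5T_0$. On $\mathcal E_t$, if $t$ is early then $P_i=B_i$ for all $i$. Whether $t$ is early or late,

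$$\frac1u\sum_i\Big(h(i,P_i)+\zeta\,\mathbb I\{P_i\ne B_i\}\Big)\le10\,\omega\zeta.\tag{4}$$

*Theorem V.1 (Regret upper bound):* Under Assumptions V.1–V.3, RCLUMB and RSCLUMB satisfy

$$R(T)=O\Big(T_0+\frac{\omega\epsilon_*T}{\tilde\lambda_x}+\epsilon_*T\sqrt{md\log T}+d\sqrt{mT}\log T\Big),\tag{5}$$

with an implied constant depending only on $\lambda$. In particular, both satisfy (1).

*Remark 1:* As in [1], [2], the form (1) omits a start-up term and a misclustering term, which are of lower order in $T$. If $\gamma_1<\infty$, then $\zeta<2$, so $a^2=O(dL^2/\kappa)$. For RCLUMB this gives

$$T_0=O\Big(\frac{u\log T}\kappa+\frac{ud\log^3T}{\kappa\gamma_1^2}\Big),$$

and for RSCLUMB the second summand is multiplied by $u^2\log(4u)$. Hence the last two terms of (5) dominate once $T$ exceeds a threshold that does not depend on $\epsilon_*$.

Our omitted terms differ from the earlier ones. For RCLUMB, the misclustering coefficient is $1/\tilde\lambda_x$ in place of $\sqrt d/\tilde\lambda_x^{3/2}$ in [2, Theorem 5.3], with $\zeta$ larger by an absolute factor. The start-up term has two more logarithms than the time stated in [1, Lemma V.1], and a higher power of $u$ for RSCLUMB. We neither use nor reprove that lemma.

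*Proof of Theorem V.1:* Consider round $t+1$ with $t\ge5T_0$, on $\mathcal E_t$. Let $i=i_{t+1}$, $V=P_i$, and $U(x)=x^\top\hat\theta_V+w_V(x)$. Suppose that $|x^\top(\hat\theta_V-\theta_i)|\le w_V(x)+\Delta$ on the unit ball, with $\Delta\ge0$. The mean of the best arm $x^*$ is then at most

$$\min\{1,U(x^*)\}+\epsilon+\Delta\le U(x_{t+1})+\epsilon+\Delta.$$

The chosen mean is at least $U(x_{t+1})-2w_V(x_{t+1})-\epsilon-\Delta$. So the regret of the round is at most $2(\epsilon+\Delta+w_V(x_{t+1}))$. We apply Lemma V.2 in two cases.

- If $V=B_i$, take $\Delta=3h(i,V)/\sqrt\kappa$. Bound $w_V$ by (3), using $|D_V|\le2T$ and $M_V\succeq M_{V_{j(i)}}$.
- If $V\ne B_i$, then $t$ is late by Lemma V.3. Thus $w_V\le e_t\le a/\sqrt{n_t}+\zeta/12\le\zeta$, and we take $\Delta=3h(i,V)/\sqrt\kappa+\zeta$.

The regret of a round is also at most $1\le\beta$. In both cases it is therefore at most

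$$2\epsilon+\frac6{\sqrt\kappa}\Big(h(i,P_i)+\zeta\,\mathbb I\{P_i\ne B_i\}\Big)+2\big(\beta+\epsilon\sqrt{2T}\big)\min\Big\{1,\|x_{t+1}\|_{M_{V_{j(i)}}^{-1}}\Big\}.$$

The event $\mathcal E_t$ and the pools are determined by the first $t$ rounds, and $i_{t+1}$ is uniform. By (4), the middle term contributes at most $60\omega\zeta/\sqrt\kappa$ per round in expectation.

For the last term, apply (F3) to the arms recommended in each ground-truth cluster, and then Cauchy–Schwarz over the rounds. The key-term samples only decrease the norms. Adding the first $5T_0$ rounds and the failure events gives

$$R(T)\le5T_0+5u+2\epsilon T+\frac{60\,\omega\zeta T}{\sqrt\kappa}+2\big(\beta+\epsilon\sqrt{2T}\big)\sqrt{2mdT\log\Big(1+\frac T{\lambda d}\Big)}.$$

Since $\beta=O(\sqrt{d\log T})$, this is (5). ∎

*Remark 2:* The sum in the radius [1, Eq. (6)] can also be read as running over recommended arms only, with the key-terms kept in $M_V$. The terms then omitted total at most $3\epsilon/\sqrt\kappa$, by the proof of Lemma V.2. Adding this to $\Delta$ adds $6\epsilon T/\sqrt\kappa$ to the regret, so (1) holds under that reading too.

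## VI. Conclusion

The regret bound of [1] follows from the usual analysis of a misspecified linear bandit once two things are known about the pools. They equal fixed balls while noise dominates, and they have small average spread afterwards. We have not optimized the start-up term, whose dependence on $u$ for RSCLUMB may be improvable.

## Appendix

### A. Proofs of Lemmas V.1 and V.2

*Proof of Lemma V.1:* For a unit vector $y$, Assumption V.3 gives

$$\mathbb E\min_{x\in\mathcal A_s}(y^\top x)^2\ge\int_0^{\lambda_x}\Pr[(y^\top x)^2>z]^C\,dz\ge\kappa.$$

Thus, however the arm is chosen, $X_s=\mathbb I\{i_s=i\}\,x_sx_s^\top$ satisfies (F1) with $q=\kappa/u$. Key-terms only increase $M_i$. By the binomial Chernoff bound and (F1), part (a) fails for a given pair $(i,s)$ with probability at most $2e^{-n_s/27}+de^{-\kappa n_s/8}\le3/T^2$.

Part (b) is (F2) with $\delta=1/T$ and $y_k=\mathbb I\{i(k)\in V\}v_k$, for at most $2u$ deterministic sets $V$. A union bound finishes the proof. ∎

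*Proof of Lemma V.2:* Put $y=M_V^{-1}x$ and $\nu=\|x\|_{M_V^{-1}}=\|y\|_{M_V}$. By the definition of $\hat\theta_V$,

$$x^\top(\hat\theta_V-\theta_i)=y^\top(S_V-\lambda\theta_i)+\sum_{k\in D_V}\epsilon_k\,y^\top v_k+\sum_{k\in D_V}\big(v_k^\top(\theta_{i(k)}-\theta_i)\big)\,y^\top v_k.\tag{6}$$

By Lemma V.1(a), $\nu^2\le2/(\kappa n_t|V|)$ and each user has at most $3n_t$ samples. By (2), the second term of (6) is at most $\epsilon\sum_k|y^\top v_k|\le3\epsilon/\sqrt\kappa$ in absolute value, and the third is at most $3h(i,V)/\sqrt\kappa$. The same bounds give $w_V(x)\le e_t$.

For the first term, note that $|\lambda y^\top\theta_i|\le\sqrt\lambda\,\nu$. If $V$ is a ball or a singleton, Lemma V.1(b) therefore bounds the first term by $\beta\nu$. This proves the case $V=B_i$.

For any $V$, we have $\sum_{\ell\in V}M_\ell\preceq2M_V$, because $M_\ell-\lambda I\succeq\lambda I$. Hence

$$|y^\top S_V|\le(\beta-\sqrt\lambda)\sum_{\ell\in V}\|y\|_{M_\ell}\le(\beta-\sqrt\lambda)\sqrt{2|V|}\,\nu.$$

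The first term is thus at most $\beta\sqrt{2|V|}\,\nu\le2\beta/\sqrt{\kappa n_t}$ in absolute value. ∎

### B. The Tests, and Lemma V.3 for RCLUMB

From now on fix $t\ge t_0$ and assume $\mathcal E_t$. At every time $s\le t$,

$$\|\hat\theta_i-\theta_i\|\le a/\sqrt{n_s}+3\epsilon/\sqrt\kappa.\tag{7}$$

For $s\ge t_0$ this is Lemma V.2 with $V=\{i\}$. For $s<t_0$, we have $|D_i|\le3n_0$, so (6), Lemma V.1(b), and (3) give the bound $(\beta+\epsilon\sqrt{3n_0})/\sqrt\lambda\le a/\sqrt{n_0}$.

Let $c_A$ be the average of the true vectors $\theta_i$ over $A$. Then (7) also bounds $\|\tilde\theta_A-c_A\|$. In either algorithm, a test of $A$ against $B$ in round $s\le t$ has two properties.

**(P1)** *If $\|c_A-c_B\|\le2a/\sqrt{n_s}$, the test is passed.*

Indeed, the tested distance is at most $4a/\sqrt{n_s}+6\epsilon/\sqrt\kappa$. Also $f(T_A)\ge(1+2T_A)^{-1/2}\ge(3|A|n_s)^{-1/2}$ and $\alpha_1\ge7a\sqrt{|A|}$, and likewise for $B$. So $H/2\ge7a/\sqrt{3n_s}+6\epsilon/\sqrt\kappa$, which is strictly larger.

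**(P2)** *If $s\ge t_0$ and the test is passed, then $\|c_A-c_B\|\le\tau_s:=5\alpha_1\sqrt{uL/s}+\zeta/2$.*

Indeed, $f(T_A)\le\sqrt{3L/T_A}\le\sqrt{5L/n_s}$, and likewise for $B$. So $\|c_A-c_B\|\le H+2a/\sqrt{n_s}+6\epsilon/\sqrt\kappa\le\tau_s$.

With $g=\gamma_1/(12\sqrt K)$, the choice of $T_0$ ensures

$$2a/\sqrt{n_s}\le g\quad\text{and}\quad\tau_s\le g+\zeta/2\qquad(s\ge T_0).\tag{8}$$

*Proof of Lemma V.3 for RCLUMB:* An edge is retested whenever the statistics of an endpoint change. So every edge present at time $t$ passes the test on the statistics of time $t$. By (P2) and (8), the preference vectors of its endpoints are within $\tau_t<\gamma_1$, which gives $P_i\subseteq B_i$. By (P1), no edge inside a ground-truth cluster has been deleted, and if $t$ is early, neither has any edge from $i$ to $B_i$. Thus $V_{j(i)}\subseteq P_i\subseteq B_i$, with $P_i=B_i$ if $t$ is early. At most $\tilde u$ users contribute to (4), each at most $2\zeta$. ∎

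### C. Lemma V.3 for RSCLUMB

Let $\phi(V)=\sum_{i\in V}\|\theta_i-c_V\|^2=\min_c\sum_{i\in V}\|\theta_i-c\|^2$, and let $\Phi_s$ be the sum of $\phi$ over the partition at time $s$. Expanding squares gives $\sum_{i\in V}h(i,V)^2=2\phi(V)$ and, for disjoint $A$ and $B$,

$$\phi(A\cup B)=\phi(A)+\phi(B)+\frac{|A||B|}{|A|+|B|}\|c_A-c_B\|^2.\tag{9}$$

*Claim:* $\Phi_s\le16K\tau_s^2$ for $2t_0\le s\le t$.

*Proof:* Consider a phase starting in round $p\ge t_0$, and write $\tau=\tau_p$. By (9), splits never increase $\Phi$.

*Merges.* By (9) and (P2), a merge adds at most $\min\{|A|,|B|\}\tau^2$. Charge $\tau^2$ to each member of the smaller pool. That member's pool at least doubles, and a fully checked pool cannot shrink during the phase. So the merges of the phase add at most $u\tau^2\log_2u$ in total.

*Splits.* Suppose the phase ends by time $t$. Lemma V.1(a) at times $p$ and $2p$ shows that every user is served in it. A pool $V$ present at the start only loses members until it is fully checked. Let $W$ be what then remains; it is nonempty because a singleton passes its test.

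When the pool shrinks from size $k$ to $k-1$, its centroid moves by some distance $\delta_k$, and by (9) its cost drops by $k(k-1)\delta_k^2$. The centroid thus follows a polygonal path whose length $\Lambda=\sum_k\delta_k$ satisfies, by Cauchy–Schwarz,

$$\Lambda^2\le\big(\phi(V)-\phi(W)\big)\sum_{k>|W|}\frac1{k(k-1)}=\frac{\phi(V)-\phi(W)}{|W|}.$$

Each $i\in W$ passed its test, so by (P2) $\theta_i$ lies within $\tau$ of this path, and hence within $\tau+\Lambda/2$ of the path's midpoint. Therefore

$$\phi(W)\le|W|(\tau+\Lambda/2)^2\le2|W|\tau^2+\tfrac12\big(\phi(V)-\phi(W)\big),$$

that is, $\phi(W)\le\frac13\phi(V)+\frac43|W|\tau^2$.

*Induction.* Summing over the pools and adding the merges gives

$$\Phi_{2p}\le\tfrac13\Phi_{p-1}+K\tau_p^2.$$

We show that $\Phi_{p-1}\le7K\tau_p^2$ at every phase start $p\in[t_0,t]$. The first such $p$ is below $2t_0$, and there $\Phi_{p-1}\le u$ and $\tau_p\ge1$, since $a\ge\sqrt{n_0}$. As $s\tau_s^2$ is nondecreasing and $p\ge10$, the inductive step is

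$$\Phi_{2p}\le\tfrac{10}3K\tau_p^2\le7K\tau_{2p+1}^2.$$

Finally, for $p\le s\le\min\{2p,t\}$, the bound on merges gives $\Phi_s\le8K\tau_p^2\le16K\tau_s^2$. ∎

*Proof of Lemma V.3 for RSCLUMB:* Suppose first that $\zeta>g$. By (8), $t$ is late and $\tau_t\le\frac32\zeta$. The average spread is at most $\sqrt{2\Phi_t/u}\le9\omega\zeta$, which gives (4).

Suppose now that $\zeta\le g$. Then $2\zeta<\gamma_1$, so being within distance $\zeta$ is transitive and the balls partition the users. For $T_0\le s\le t$, the claim and (8) give $\Phi_s\le\gamma_1^2/4$. A pool meeting two balls would cost at least $\gamma_1^2/2$. So at these times each pool lies inside one ball, and (4) follows.

If moreover $t$ is early, (P1) shows that in rounds $T_0+1,\dots,t$ no split occurs and every merge test inside a ball is passed. These rounds include a whole phase, since $t\ge5T_0$. When the last user of that phase is checked, the pools merge into exactly the balls, and they remain so through time $t$. ∎

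*Remark 3:* For arbitrary fixed $\alpha_1,\alpha_2>0$, using $e_s$ in place of (7) gives (P2) with $\tau_s=c_1\sqrt{(\log T)/s}+c_2\epsilon$, where $c_1,c_2$ do not depend on $T$ or $\epsilon$. Enlarge $c_1$ so that $\tau_{2t_0}\ge1$. Neither the bound on edges nor the claim uses (P1), so the average spread is $O(\tau_t\sqrt{\log(4u)})$ for $t\ge2t_0$ in both algorithms. A round costs at most $2\epsilon+4e_t+6h(i,P_i)/\sqrt\kappa$. Summing gives $R(T)=O(\epsilon T+\sqrt{T\log T})$, with constants depending on $u,d,\kappa,\lambda,\alpha_1,\alpha_2$. Thus (1) holds for large $T$ with any fixed inputs, and the tuning is needed only for the explicit bound (5).
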